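# Robust Inapproximability of Option Discovery for Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A few well-placed temporally extended actions can greatly shorten planning. Jinnai et al. (2019) formalized the task of finding them: choose the fewest options with which value iteration converges in a given number of sweeps. For stochastic MDPs, they left a gap between an $n^{o(1)}$ hardness factor and the trivial $n$-approximation. We show, under their complexity assumption, that the trivial exponent is optimal, even when the number of sweeps and the accuracy are both relaxed. For every $\eta>0$, it is hard to tell whether $n^{\eta}$ options give error $0.01$ after $O(\log^2 n)$ sweeps, or any $n^{1-\eta}$ options leave error $0.99$ after $n^{100}$ sweeps. The proof builds an interactive proof inside the MDP, in which a policy can concentrate its final state only if a formula is satisfiable. We also give an algorithm that loses only a logarithmic factor in the number of options, at a polynomial cost in both sweeps and accuracy. An almost-polynomial cost in each is unavoidable.

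## 1 Introduction

An agent that plans one step at a time must pass information about distant rewards through every intermediate state. Options (Sutton et al., 1999) let this information travel a long way in a single backup. Each option must be stored and evaluated, so an agent can keep only a few, and it matters where they are placed.

Jinnai et al. (2019) turned this choice into two optimization problems. MOMI minimizes the number of options subject to a bound on the number of value-iteration sweeps. MIMO minimizes the number of sweeps subject to a bound on the number of options. For deterministic MDPs, they gave approximation ratios of $O(\log n)$ and $O(\log^* k)$ respectively, where $k$ is the option budget.

For stochastic MDPs, they showed that MOMI is hard to approximate within $2^{\log^{1-\eta}n}$ unless NP has quasi-polynomial algorithms. They read this as evidence that the trivial $O(n)$-approximation is close to optimal. However, the bound is $n^{o(1)}$, so it allows even an $n^{0.01}$-approximation. For stochastic MIMO, they proved NP-hardness but no approximation ratio.

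There is also a question that worst-case covering bounds do not address. A planner can usually afford extra sweeps or a somewhat larger error. Value iteration averages over successors, so an option set that misses a few branches may still be useful. Hardness of the exact problem might therefore disappear once some slack is allowed. We show that it does not.

**Key Contributions.** We relate option discovery to the ability of a policy to concentrate its final state on a small set (Sec. 3). We prove that MOMI is hard to approximate within $n^{1-\eta}$, and MIMO within any polynomial. The two gaps hold simultaneously, together with an accuracy gap that spans almost the whole value range (Sec. 4.1). We give an approximation algorithm for general stochastic MDPs, and show that both of the relaxations it uses are needed (Sec. 4.2). The same construction also applies to option discovery by mutual information (Sec. 4.3).

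## 2 Background

We consider a finite MDP with $n$ states, transition kernel $P$, rewards $R(s,a)\ge0$ and discount $\gamma\in(0,1)$, all rational. It has an absorbing goal state $\bot$ with zero reward. Rewards are scaled so that the optimal value function satisfies $V^*\le1$. The gap of an action is
$$\Delta(s,a)=V^*(s)-R(s,a)-\gamma\sum_{s'}P(s'|s,a)V^*(s')\ge0 .$$

**Options.** An option $o$ consists of an initiation set, a policy and a termination condition. Its model gives the expected discounted reward $R(s,o)$ until termination and the discounted distribution $p(s'|s,o)$ of the terminal state. A *point option* has one initiation state and one termination state. The *support* of an option set $\mathcal O$ is the union of its initiation sets. Thus $k$ point options have support of size at most $k$.

**Planning with Options.** Value iteration starts from $V_0=0$. One *sweep* computes $V_{i+1}(s)$ as the maximum of the primitive backups and of $R(s,o)+\sum_{s'}p(s'|s,o)V_i(s')$ over the options available at $s$. We write $\operatorname{err}_i(\mathcal O)=\|V^*-V_i\|_\infty$.

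**Option Discovery.** A triple $(k,\ell,\varepsilon)$ is *feasible* if some set of at most $k$ point options has $\operatorname{err}_\ell\le\varepsilon$. MOMI minimizes $k$ given $(\ell,\varepsilon)$, and MIMO minimizes $\ell$ given $(k,\varepsilon)$. Jinnai et al. (2019) use a strict inequality, which makes no difference to our hardness results.

**Complexity Assumptions.** Let $\mathsf{QP}=\mathsf{DTIME}(2^{\operatorname{polylog}})$. Like Jinnai et al. (2019), we assume $\mathsf{NP}\not\subseteq\mathsf{QP}$. We reduce from 1-in-3-SAT, which asks for an assignment making exactly one of the three literals true in each clause. This problem is NP-complete (Schaefer, 1978).

An instance has *size* $\nu$ if it has $\nu$ variables and at most $\nu$ clauses. By padding, we take $\nu=2^L$ sufficiently large. Under the exponential time hypothesis (ETH), the problem has no $2^{o(\nu)}$-time algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction from 3-SAT.

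## 3 Option Discovery as Concentration

### 3.1 Supports and Relaxed Discovery

The most an option can do is to make the value of its initiation state exact. For a set of states $B$, define
$$(\mathcal E_Bf)(s)=\begin{cases}0,&s\in B,\\[2pt] \min_a\Big[\Delta(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')\Big],&s\notin B.\end{cases}$$
Let $\mathcal O_B$ contain, for each $s\in B$, the point option that follows an optimal policy from $s$ until $\bot$.

**Lemma 1.** *Every option set with support $B$ satisfies $V^*-V_i\ge\mathcal E_B^iV^*\ge0$ for all $i$. The first inequality is an equality for $\mathcal O_B$.*

The proof is in Appendix A.1. Choosing options therefore amounts to choosing a set $B$ that can be reached quickly by nearly optimal actions. We allow slack in all three parameters.

**Definition 1** (Relaxed Discovery): *A $(\kappa_1,\kappa_2,\kappa_3)$-approximation receives an MDP and a feasible triple $(k,\ell,\varepsilon)$ with $1\le k\le n$ and $0<\varepsilon<1$. In time polynomial in $\ell$ and the input length, it returns an option set with support of size at most $\kappa_1k$ and $\operatorname{err}_{\lceil\kappa_2\ell\rceil}\le\kappa_3\varepsilon$.*

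Placing an option at every state is an $(n,1,1)$-approximation.

### 3.2 Outcome Games

To make a small support useless, we need dynamics in which no policy can steer into any small set.

**Definition 2** (Outcome Game): *An outcome game is a finite layered MDP with two actions, one start state and no rewards. The states of its last layer are its outcomes, and its length is the number of steps in a play. Policies may be randomized and history-dependent.*

## 4 Theoretical Analysis

We prove a hardness bound (Sec. 4.1) and an approximation bound (Sec. 4.2). The main technical step is the following lemma.

**Lemma 2** (Concentration Gap). *Fix an integer $t\ge2$. Given a 1-in-3-SAT instance of size $\nu=2^L$ and a rational $\delta_0\in(0,1/2]$, one can construct a prime $q\ge1/\delta_0$ with $\log q=\Theta(L\log(\nu/\delta_0))$, and an outcome game with outcome set $\Omega=\mathbb F_q^{2tL+1}$. With $M=|\Omega|$, the game has at most $M^{20}$ states, at most $M^5$ successors per state-action pair, and length $O(L\log M)$. The construction takes time polynomial in $M$ and the input length.*

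1. *If the instance is satisfiable, some policy always ends in a fixed set of at most $q^{2L}$ outcomes.*
2. *Otherwise, for every $T\subseteq\Omega$ with $|T|<M/q^2$, every policy ends in $T$ with probability at most $\delta_0$.*

The proof is in Appendix A.2. The agent plays the prover in a sum-check protocol, which halves a claimed solution vector $L$ times. Before each halving, the current vector is hashed into a short running digest. The outcome is the last digest together with the last entry of the vector.

Working backwards from a small set $T$, only a short list of vectors at each stage has a noticeable chance of producing a suitable digest. A random fingerprint forces the agent to commit to one candidate before the next hash is drawn, and sum-check is sound against that candidate. The fingerprint does not enter the outcome, so the honest outcome set stays small.

### 4.1 Hardness Bound

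**Theorem 1** (Robust Hardness). *Fix $\eta\in(0,1)$. Given a 1-in-3-SAT instance of size $\nu$ and rationals $\delta\in(0,1/2]$ and $\gamma,\varepsilon\in(0,1)$, one can construct a two-action MDP with discount $\gamma$ and*
$$n=\exp\big(\Theta(\log^2\nu\cdot\log(\nu/\delta))\big)$$
*states, together with an integer $\ell=O(\log^2n)$, such that:*

1. *If the instance is satisfiable, some set of at most $n^\eta$ point options has $\operatorname{err}_\ell\le\varepsilon$.*
2. *Otherwise, every option set with support of size at most $n^{1-\eta}$ has, for all $i\ge0$,*
$$\operatorname{err}_i\ \ge\ \gamma^{2i}\big(1-\delta\min\{i,1/\varepsilon\}\big).$$

*The construction is deterministic and takes time polynomial in $n$ and the input length. The numbers $n$ and $\ell$ do not depend on $\gamma$ or $\varepsilon$. Each state-action pair has at most $n^\eta$ successors, and every policy reaches $\bot$ almost surely.*

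The proof is in Appendix A.3. Value iteration with no options already has $\operatorname{err}_i\le\gamma^i$. So when $\delta\ll\varepsilon$, case 2 says that options placed at any $n^{1-\eta}$ states improve on the generic rate by at most a factor of about two. These options may be arbitrary, not only point options.

**Corollary 1.** *Fix $\eta\in(0,1)$ and an integer $C\ge1$, and let $\lambda=2^{\log^{1-\eta}n}$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$:*

- *(a) For each fixed $\varepsilon\in(0,1/2)$, no polynomial-time algorithm distinguishes MDPs in which $(n^\eta,O(\log^2n),\varepsilon)$ is feasible from MDPs in which every option set with support of size at most $n^{1-\eta}$ has $\operatorname{err}_i>1-\varepsilon$ for all $i\le n^C$.*
- *(b) There is no $(n^{1-\eta},\,n^C,\,\lambda)$-approximation.*
- *(c) There is no $(n^{1-\eta},\,\lambda,\,n^C)$-approximation.*

*Under ETH, (b) and (c) hold with $\lambda=n^{c/(\log\log n)^2}$ for some constant $c>0$.*

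Since $\eta$ and $C$ are arbitrary, (a) shows that MOMI is hard within $n^{1-\eta}$ and MIMO within every polynomial, at every fixed tolerance in $(0,1)$. The instances are sparse, so the same statements hold if $n$ denotes the input length.

### 4.2 Approximation Bound

Corollary 1 leaves open the case in which sweeps and accuracy are both relaxed by large factors. In that case the problem becomes tractable.

**Theorem 2** (Approximation in Stochastic MDPs). *Let $J=\lceil k\ln(1/\varepsilon)\rceil$. There is a deterministic $(1+\ln n,\ J,\ J+1)$-approximation.*

The proof is in Appendix A.4. From each state, one of the $k$ optimal options removes at least a $1/k$ share of the remaining error, up to an additive $\varepsilon$. Such options can be found by set cover and then reused $J$ times.

| Source | Options | Sweeps | Error | Status |
|---|---|---|---|---|
| Jinnai et al. (2019) | $2^{\log^{1-\eta}n}$ | $1$ | $1$ | hard |
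| Corollary 1(b) | $n^{1-\eta}$ | $n^C$ | $\lambda$ | hard |
| Corollary 1(c) | $n^{1-\eta}$ | $\lambda$ | $n^C$ | hard |
| Trivial | $n$ | $1$ | $1$ | achievable |
| Theorem 2 | $1+\ln n$ | $J$ | $J+1$ | achievable |

**Table 1: Approximation factors in stochastic MDPs.** Among algorithms with polynomial factors, one must lose either almost $n$ in options, or more than $\lambda$ in both sweeps and error. Each alternative has a corresponding algorithm.

### 4.3 Mutual-Information Objective

Options are also discovered by maximizing the mutual information between a random index $\zeta$, which selects a policy, and the final state of an episode (Gregor et al., 2016). For a layered MDP with $n$ states and a fixed start state, let $\operatorname{Emp}\le\log n$ be the supremum of this quantity.

**Corollary 2.** *Fix $\eta\in(0,1/2)$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, no polynomial-time algorithm distinguishes $\operatorname{Emp}\ge(1-\eta)\log n$ from $\operatorname{Emp}\le\eta\log n$.*

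The proof is in Appendix A.5.

## 5 Related Work

Options are known to accelerate dynamic programming (Sutton et al., 1999; Silver and Ciosek, 2012; Mann et al., 2015). The closest work is that of Jinnai et al. (2019), who introduced MOMI and MIMO and the use of set cover for them. Theorem 2 follows that approach, with a covering relation that records partial progress. For state abstraction, Even-Dar and Mansour (2003) proved hardness and gave a bicriteria algorithm.

Related Boolean problems include minimum monotone satisfying assignment (Alekhnovich et al., 2001; Dinur and Safra, 2004; Chlamtáč et al., 2023; Guruswami et al., 2026) and target set selection (Chen, 2009; Charikar et al., 2016). A gap for these problems certifies that a small set fails on some branch. Theorem 1 needs failure on almost all of the probability mass. Two ideas from this literature appear in our proof: encoding witnesses so that a small set describes few of them (Umans, 1999), and separating a few candidates by hashing (Marx, 2013).

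Viewing an MDP as a public-coin proof system goes back to Papadimitriou (1985) and Condon (1989). We use sum-check (Lund et al., 1992), interleaved with halving as in proofs of proximity (Ben-Sasson et al., 2018; Zeilberger et al., 2024). Selecting one member of a list by its value at a random point appears in Sudan et al. (2001) and Ben-Sasson et al. (2020). Lemma 3 is the list-recovery argument for folded Reed–Solomon codes (Guruswami and Rudra, 2008; Guruswami et al., 2009). Our addition is the running digest, through which a single small set of outcomes bounds the lists at every stage.

## 6 Conclusions and Limitations

We determined the approximation exponent of MOMI in stochastic MDPs and ruled out every polynomial approximation for MIMO. The hardness persists when a discovered option set is asked only to make noticeable progress. A near-optimal number of options can be found if both planning time and accuracy are relaxed by a factor of about $k\log(1/\varepsilon)$.

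**Limitations & Future Work.** Our reduction takes quasi-polynomial time, so we do not obtain Corollary 1 from $\mathsf P\ne\mathsf{NP}$ alone. A gap remains between the almost-polynomial factor $\lambda$ and the factor $J$ of Theorem 2. The planning results concern synchronous value iteration from zero, with error measured over all states. They are worst-case results, and structured domains may admit better algorithms.

## References

- Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*.
- Ben-Sasson, E., Bentov, I., Horesh, Y., and Riabzev, M. (2018). Fast Reed–Solomon interactive oracle proofs of proximity. *ICALP*.
- Ben-Sasson, E., Goldberg, L., Kopparty, S., and Saraf, S. (2020). DEEP-FRI: Sampling outside the box improves soundness. *ITCS*.
- Charikar, M., Naamad, Y., and Wirth, A. (2016). On approximating target set selection. *APPROX*.
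- Chen, N. (2009). On the approximability of influence in social networks. *SIAM J. Discrete Math.*
- Chlamtáč, E., Makarychev, Y., and Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.
- Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Math. Oper. Res.*
- Condon, A. (1989). *Computational Models of Games*. MIT Press.
- Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Inform. Process. Lett.*
- Even-Dar, E. and Mansour, Y. (2003). Approximate equivalence of Markov decision processes. *COLT*.
- Gregor, K., Rezende, D., and Wierstra, D. (2016). Variational intrinsic control. arXiv:1611.07507.
- Guruswami, V., Lin, B., Ren, X., and Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.
- Guruswami, V. and Rudra, A. (2008). Explicit codes achieving list decoding capacity. *IEEE Trans. Inform. Theory*.
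- Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*.
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*.
- Jinnai, Y., Abel, D., Hershkowitz, D. E., Littman, M., and Konidaris, G. (2019). Finding options that minimize planning time. *ICML*.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*.
- Mann, T., Mannor, S., and Precup, D. (2015). Approximate value iteration with temporally extended actions. *JAIR*.
- Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*.
- Papadimitriou, C. (1985). Games against nature. *JCSS*.
- Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.
- Silver, D. and Ciosek, K. (2012). Compositional planning using optimal option models. *ICML*.
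- Sudan, M., Trevisan, L., and Vadhan, S. (2001). Pseudorandom generators without the XOR lemma. *JCSS*.
- Sutton, R., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs. *Artificial Intelligence*.
- Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
- Zeilberger, H., Chen, B., and Fisch, B. (2024). BaseFold: Efficient field-agnostic polynomial commitment schemes from foldable codes. *CRYPTO*.

# Appendix

## A Proofs

### A.1 Basic Lemmas

**Proof of Lemma 1.** We use induction on $i$. The case $i=0$ is immediate. Assume the claim for $i$, so in particular $V_i\le V^*$.

Backing up $V^*$ through an action or an option gives the value of some policy, which is at most $V^*$. Hence $V_{i+1}\le V^*$, which proves the claim on $B$. For $s\notin B$, only primitive actions are available, so
$$V^*(s)-V_{i+1}(s)=\big(\mathcal E_B(V^*-V_i)\big)(s).$$
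The claim follows because $\mathcal E_B$ is monotone and preserves nonnegativity.

In $\mathcal O_B$, the option at $s\in B$ has reward model $V^*(s)$ and terminates only at $\bot$. Thus $V_{i+1}(s)=V^*(s)$, and equality holds throughout. ∎

Let $F=\mathbb F_q$ with $q$ prime, and let $g$ generate $F^\times$. For $f\in F[X]$ and $u\in F$, put
$$E^\mu_u(f)=\big(f(u),f(gu),\dots,f(g^{\mu-1}u)\big)\in F^\mu .$$

**Lemma 3** (List Recovery). *Let $\alpha\in(0,1)$ and $q\ge(\mu d/\alpha)^\mu$. If $Y\subseteq F^\mu$ has $|Y|<q^{\mu-1}$, then fewer than $q^\mu$ polynomials $f$ of degree less than $d$ satisfy $\Pr_{u\in F}[E^\mu_u(f)\in Y]>\alpha$.*

*Proof.* Let $\rho=\lceil q^{1-1/\mu}\rceil$. Since $\rho^\mu>|Y|$, some nonzero $\mu$-variate polynomial $Q$ with individual degrees at most $\rho-1$ vanishes on $Y$.

For $f$ as in the statement, the polynomial $Q(f(X),f(gX),\dots,f(g^{\mu-1}X))$ has more than $\alpha q$ roots. Its degree is at most $\mu d\,q^{1-1/\mu}\le\alpha q$. It is therefore zero.

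Let $\xi$ be a root of $X^{q-1}-g$ in the algebraic closure of $F$. Then $\xi^{q^i}=g^i\xi$, so $\xi$ has degree $q-1\ge d$ over $F$. Consequently $f\mapsto f(\xi)$ is injective on polynomials of degree less than $d$.

Also $f(g^i\xi)=f(\xi)^{q^i}$, so $f(\xi)$ is a root of $Q(Z,Z^q,\dots,Z^{q^{\mu-1}})$. The individual degrees of $Q$ are below $q$, so this univariate polynomial is nonzero and has degree less than $q^\mu$. ∎

### A.2 Proofs: Concentration Gap (Lemma 2)

**Parameters.** Put $m=2tL$ and $\alpha=\delta_0/(2L)$. For $0\le j\le L$, put
$$d_j=2^{L-j},\qquad m_j=m+L-j .$$
Let $q_0=\lceil m_0(\nu+m_0)/\alpha\rceil^{m_0}$, and choose a prime $q\in[q_0,2q_0]$. Let $K$ be the extension of $F$ of degree $4m_0+1$. The prime $q$, the generator $g$ and the field $K$ can be found by exhaustive search in time polynomial in $M=q^{m+1}$. We identify $\Omega$ with $F\times F^{m}$.

**Notation.** For a vector $x\in F^d$ with first and second halves $x^0,x^1$, define its *fold* at $r\in F$ and its *fingerprint* at $z\in K$ by
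$$x[r]=(1-r)x^0+rx^1,\qquad h_z(x)=\sum_{i=1}^d x_iz^{i-1}.$$
The map $h_z$ is $F$-linear, and
$$h_z(x)=h_z(x^0)+z^{d/2}h_z(x^1).\tag{1}$$

An *equation* is a triple $(\mathbf a,\mathbf b,v)\in F^d\times F^d\times F$. A vector $x$ satisfies it if
$$\Phi_{\mathbf a,\mathbf b}(x):=\sum_i(\mathbf a_ix_i+\mathbf b_ix_i^2)=v.$$
The function $r\mapsto\Phi_{\mathbf a[r],\mathbf b[r]}(x[r])$ is a polynomial of degree at most 3. Its values at $0$ and $1$ sum to $\Phi_{\mathbf a,\mathbf b}(x)$.

The *$\sigma$-combination* of equations $e_0,\dots,e_N$ is $\sum_i\sigma^ie_i$. A fixed vector that violates some $e_i$ satisfies this combination for at most $N$ values of $\sigma\in F$.

The 1-in-3-SAT instance gives at most $2\nu$ equations on $F^\nu$. They state that $x_i^2-x_i=0$ for each $i$, and that the literals of each clause sum to $1$, where a negated literal is $1-x_i$. Since $q>3$, their common solutions are exactly the satisfying assignments.

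For $j<L$ and $(x,y)\in F^{d_j}\times F^{m_j}$, let $f_{x,y}$ be the polynomial whose coefficient vector is the concatenation of $x$ and $y$. Define the *digest*
$$H_{j,u}(x,y)=E_u^{m_{j+1}}(f_{x,y})\in F^{m_{j+1}}.$$
For fixed $u,y,y'$, the condition $H_{j,u}(x,y)=y'$ consists of $m_{j+1}$ linear equations in $x$. Their coefficient vectors depend only on $j$ and $u$.

**The game.** All draws by nature are uniform and independent.

*Opening.* Nature draws $z\in K$. The agent sends $w\in K$. Nature draws $\sigma\in F$. Let $(\mathbf a,\mathbf b,v)$ be the $\sigma$-combination of the equations of the instance, and let $y=0\in F^{m_0}$.

*Stage $j=0,\dots,L-1$.* The stage starts from a *position* $(w,y,\mathbf a,\mathbf b,v)$ of level $j$, with $y\in F^{m_j}$ and $\mathbf a,\mathbf b\in F^{d_j}$.

1. Nature draws $u\in F$.
2. The agent sends $y'\in F^{m_{j+1}}$.
3. Nature draws a fresh $\sigma\in F$. Let $(\mathbf a',\mathbf b,v')$ be the $\sigma$-combination of $e_0=(\mathbf a,\mathbf b,v)$ and the $m_{j+1}$ equations $H_{j,u}(x,y)=y'$.
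4. The agent sends $w^1\in K$ and a polynomial $p\in F[X]$ of degree at most 3 with $p(0)+p(1)=v'$. Put $w^0=w-z^{d_{j+1}}w^1$.
5. Nature draws $r\in F$. The position of level $j+1$ is
$$\big((1-r)w^0+rw^1,\ y',\ \mathbf a'[r],\ \mathbf b[r],\ p(r)\big).$$

*Closing.* At level $L$, the vectors $\mathbf a,\mathbf b$ are scalars. If $w\in F$ and $\mathbf aw+\mathbf bw^2=v$, the outcome is $(w,y)$. Otherwise the outcome is uniform on $\Omega$.

**Size.** The agent sends each message one bit per step. A fixed surjection maps bit strings of minimal length onto the legal messages. For $p$, the agent sends the three nonconstant coefficients, which determine the constant one. On nature's steps, the two actions have the same effect.

The vectors $\mathbf a,\mathbf a',\mathbf b$ are determined by the instance and nature's draws from $F$, so they are not stored. A state stores a step counter, the at most $3L+1$ draws from $F$, and the current $z,w,w^1,y,y',v,p$. This is at most
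$$(3L+1)+3(4m_0+1)+2m_0+5\le19(m+1)$$
elements of $F$, where we used $L\le m/4$.

The length is $O(Lm\log q)=O(L\log M)$. The counter and the binary encoding contribute a factor $O(L\log M)$ to the number of states, so there are at most $M^{20}$ states. Each step has at most $\max\{|K|,M\}\le M^5$ successors.

**Satisfiable instances.** The agent keeps a vector $x$, initially a satisfying assignment, and opens with $w=h_z(x)$. In each stage it sends
$$y'=H_{j,u}(x,y),\qquad w^1=h_z(x^1),\qquad p(r)=\Phi_{\mathbf a'[r],\mathbf b[r]}(x[r]),$$
and then replaces $x$ by $x[r]$.

By induction, these messages are legal, $w=h_z(x)$, and $x$ satisfies the current equation. At level $L$ we have $w=x$, so the outcome is $(x,y)$. This pair depends only on the $L$ draws of $u$ and the $L$ draws of $r$. It takes at most $q^{2L}$ values.

**Unsatisfiable instances.** Fix a policy and a set $T$ with $|T|<M/q^2=q^{m_L-1}$.

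*Step 1: short lists.* We define $\Lambda_j\subseteq F^{d_j}\times F^{m_j}$ backwards, writing $X_j$ and $Y_j$ for its two projections:
$$\Lambda_L=T,\qquad \Lambda_j=\Big\{(x,y):\Pr_u\big[H_{j,u}(x,y)\in Y_{j+1}\big]>\alpha\Big\}.$$
Suppose $|\Lambda_{j+1}|<q^{m_{j+1}-1}$. Lemma 3, with $\mu=m_{j+1}$ and $d=d_j+m_j$, gives $|\Lambda_j|<q^{m_{j+1}}=q^{m_j-1}$. So this bound holds for every $j$.

For $0\le j<L$, define the *candidates*
$$C_j=\{x\in F^{d_j}: x[r]\in X_{j+1}\text{ for at least two values of }r\},$$
and put $C_{-1}=C_L=\emptyset$. Two folds at distinct points determine a vector, so $|C_j|\le q^2|X_{j+1}|^2\le q^{2m_0-2}$. Therefore the set
$$U_j=X_j\cup C_j\cup\{x[r]:x\in C_{j-1},\ r\in F\}\subseteq F^{d_j}$$
has at most $q^{2m_0}$ elements.

*Step 2: fingerprints separate the lists.* Call $z$ *good* if $h_z$ is injective on each $U_j$. The sets $U_j$ are determined by $T$ and do not depend on $z$. Two distinct vectors in $U_j$ collide for fewer than $\nu$ values of $z$. Hence
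$$\Pr[z\text{ is not good}]\le\frac{(L+1)\,q^{4m_0}\,\nu}{|K|}=\frac{(L+1)\nu}{q}.$$
Fix a good $z$. Call a position $(w,y,\mathbf a,\mathbf b,v)$ of level $j$ *explained* if there is a vector $x$ with
$$(x,y)\in\Lambda_j,\qquad h_z(x)=w,\qquad \Phi_{\mathbf a,\mathbf b}(x)=v.$$

*Step 3: the opening.* Once $w$ is sent, at most one $x\in X_0$ has $h_z(x)=w$. Such a vector violates an equation of the instance, and it is determined before $\sigma$ is drawn. So the position of level $0$ is explained with probability at most $2\nu/q$.

*Step 4: one stage.* Condition on any history ending in an unexplained position of level $j<L$. We show that the next position is explained with probability at most $\alpha+(m_0+3)/q$.

At most one vector in $C_j$ has fingerprint $w$. If there is one, call it $\bar x$. It is determined before $u$ is drawn.

After the agent's message $(w^1,p)$, let $\mathcal R$ be the set of $r$ that would lead to an explained position. For each $r\in\mathcal R$, choose an explaining vector $x_r\in X_{j+1}$. We claim that
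$$|\mathcal R|\ge4\quad\Longrightarrow\quad \bar x\text{ exists},\quad \Phi_{\mathbf a',\mathbf b}(\bar x)=v',\quad y'\in Y_{j+1}.\tag{2}$$

The last conclusion holds because $(x_r,y')\in\Lambda_{j+1}$ for $r\in\mathcal R$.

For the first, take distinct $r_1,r_2\in\mathcal R$. Let $x$ be the unique vector with $x[r_1]=x_{r_1}$ and $x[r_2]=x_{r_2}$, so that $x\in C_j$. The affine functions $r\mapsto h_z(x[r])$ and $r\mapsto(1-r)w^0+rw^1$ agree at $r_1$ and $r_2$, and hence everywhere. Taking $r=0,1$ and using (1) gives $h_z(x)=w$. Thus $\bar x$ exists and equals $x$.

For the second, let $r\in\mathcal R$. The vectors $\bar x[r]$ and $x_r$ both lie in $U_{j+1}$ and have the same fingerprint, so they are equal. Therefore
$$p(r)=\Phi_{\mathbf a'[r],\mathbf b[r]}(\bar x[r])\qquad\text{for all }r\in\mathcal R .$$
Both sides have degree at most 3 and $|\mathcal R|\ge4$, so they are the same polynomial. Summing its values at $0$ and $1$ gives $\Phi_{\mathbf a',\mathbf b}(\bar x)=v'$. This proves (2).

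The right side of (2) can occur in two ways.

- The vector $\bar x$ violates one of the $m_{j+1}+1$ equations being combined, but satisfies their combination. These equations are fixed before $\sigma$ is drawn, so this has probability at most $m_0/q$.
- The vector $\bar x$ satisfies all of these equations, and $y'\in Y_{j+1}$. Then $\Phi_{\mathbf a,\mathbf b}(\bar x)=v$. Since the current position is unexplained, this forces $(\bar x,y)\notin\Lambda_j$. Yet $H_{j,u}(\bar x,y)=y'\in Y_{j+1}$. By the definition of $\Lambda_j$, this has probability at most $\alpha$ over $u$.

If $|\mathcal R|\le3$, then $r\in\mathcal R$ with probability at most $3/q$. Adding the three terms gives the bound for one stage.

*Step 5: the closing.* Suppose the position of level $L$ is unexplained. If the closing test passes, then $(w,y)\notin T$, since otherwise $x=w$ would explain the position. If the test fails, the outcome lies in $T$ with probability less than $q^{-2}$. Altogether,
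$$\Pr[\text{outcome}\in T]\le L\alpha+\frac{(L+3)\nu+L(m_0+3)+1}{q}\le\delta_0 .$$
The last inequality uses $L\alpha=\delta_0/2$ and $q\ge2Lm_0(\nu+m_0)/\delta_0$. ∎

### A.3 Proofs: Hardness Analysis

#### A.3.1 Proof of Theorem 1

A single game does not suffice. One option at its start state would bypass it, and it has far more states than outcomes. We remove both obstacles by connecting many copies.

**Dynamics.** Let $t=\lceil22/\eta\rceil$ and $\delta_0=\delta/(t+2)$, and take the game of Lemma 2.

For $0\le j\le t$ and $\omega\in\Omega^t$, create a *junction* state $(j,\omega)$. The junctions $(0,\omega)$ are called *hubs*. For $j\ge1$, the junction $(j,\omega)$ is the start state of its own copy of the game. Outcome $o$ of that copy is identified with the junction $(j-1,\omega')$, where $\omega'$ is $\omega$ with coordinate $j$ replaced by $o$.

From a hub $(0,\omega)$, a *mixing walk* resamples the $t$ coordinates uniformly, one per step. It passes through $t-1$ shared layers of new states, each indexed by $\Omega^t$, in which both actions have the same effect. It ends at a uniformly random junction $(t,\omega')$.

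A *round* consists of a mixing walk followed by $t$ games. It leads from a hub to a hub in exactly $D=O(tL\log M)$ steps.

Including $\bot$, the number of states satisfies $M^t\le n\le M^{t+21}$. This gives the stated order of $\log n$, as well as
$$M^5\le n^\eta,\qquad n^{1-\eta}\le M^{t-1}.$$
Put $\ell=2D=O(\log^2n)$.

**Rewards.** At each state other than a hub or $\bot$, both actions have reward $1-\gamma$. A hub has two actions.

- *Wait* has reward $1-\gamma^2$. It stays at the hub with probability $\gamma$, and otherwise moves to $\bot$.
- *Restart* has reward $(1-\varepsilon)(1-\gamma)$. It takes the first step of the mixing walk with probability $1-\varepsilon$, and otherwise moves to $\bot$.

Every policy reaches $\bot$ almost surely. Substitution into the Bellman equation shows that $V^*=1$ at every state except $\bot$. Restart has gap $\varepsilon$, and all other actions have gap $0$.

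By Lemma 1, it suffices to analyze $e_i=\mathcal E_B^iV^*$. We have $e_i(\bot)=0$. Write $P_a$ for the kernel of action $a$, and $\bar P$ for the first step of the mixing walk. For $s\notin B\cup\{\bot\}$,
$$e_i(s)=\begin{cases}\gamma\min_a(P_ae_{i-1})(s),&s\text{ not a hub},\\[2pt] \min\big\{\gamma^2e_{i-1}(s),\ \varepsilon+(1-\varepsilon)\gamma(\bar Pe_{i-1})(s)\big\},&s\text{ a hub}.\end{cases}\tag{3}$$

**Satisfiable instances.** Let $T_*$ be the outcome set from Lemma 2(1), and let $B=\{0\}\times T_*^t$. Then $|B|\le q^{2Lt}\le M\le n^\eta$.

If the policy of Lemma 2(1) is used in all $t$ games, every round ends in $B$. By induction with (3), a state that occurs $j<D$ steps before the end of such a round has $e_i=0$ for $i\ge j+1$. Hence every hub has $e_i\le\varepsilon$ for $i\ge D+1$. Every other state except $\bot$ reaches a hub within $D-1$ steps, so $e_{2D}\le\varepsilon$ everywhere.

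**Unsatisfiable instances.** Let $|B|\le M^{t-1}$.

*Exceptional junctions.* Let $Z_0$ be the set of hubs whose mixing walk meets $B$ with probability more than $\delta_0$. Here the walk includes its initial hub and excludes its endpoint. In particular, $Z_0$ contains every hub in $B$.

From a uniformly random hub, the walk visits each hub and each mixing state with probability $M^{-t}$. Markov's inequality gives
$$|Z_0|\le|B|/\delta_0<M^t .$$

For $j\ge1$, let $Z_j$ consist of the junctions $(j,\omega)$ whose copy of the game either has a non-outcome state in $B$, or has at least $M/q^2$ outcomes in $Z_{j-1}$.

At most $|B|$ junctions are of the first kind. For the second kind, the outcome sets of these copies are the lines of $\Omega^t$ in direction $j$. The lines are disjoint, and each serves exactly $M$ junctions. Therefore
$$|Z_j|\le|B|+q^2|Z_{j-1}|.$$
Using $t\le1/\delta_0\le q$ and $M\ge q^{2t+3}$, we get
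$$\frac{|Z_t|}{M^t}\le\frac{q^{2t}(t+1/\delta_0)|B|}{M^t}\le\frac{2q^{2t+1}}{M}\le\delta_0 .$$

*One round.* Start a round at a hub outside $Z_0$, under any policy. The mixing walk meets $B$ with probability at most $\delta_0$, and ends in $Z_t$ with probability at most $\delta_0$. A game started outside $Z_j$ does not meet $B$ before its outcome. By Lemma 2(2), it ends in $Z_{j-1}$ with probability at most $\delta_0$. Thus
$$\Pr[\text{the round avoids }B\text{ and ends outside }Z_0]\ge1-(t+2)\delta_0=1-\delta.\tag{4}$$

*Error propagation.* Define $\psi=0$ on $B\cup Z_0\cup\{\bot\}$ and $\psi=1$ on the remaining hubs. On all other states, put $\psi(s)=\min_a(P_a\psi)(s)$. This is well defined because every path from such a state reaches a hub within $D-1$ steps.

At a non-hub state, $\psi$ is the least probability, over policies, of completing the round without meeting $B$ or ending in $Z_0$. So (4) gives $\bar P\psi\ge1-\delta$ at every hub outside $Z_0$.

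Let $\beta_0=1$ and $\beta_i=\varepsilon+(1-\varepsilon)(1-\delta)\beta_{i-1}$. This sequence is nonincreasing and lies in $[0,1]$. We prove by induction that
$$e_i\ge\gamma^{2i}\beta_i\,\psi .$$
This is clear for $i=0$, and wherever $\psi=0$. At a non-hub state outside $B$, (3) gives $e_i\ge\gamma^{2i-1}\beta_{i-1}\psi$, which suffices. At a hub outside $Z_0$, the wait term in (3) is at least $\gamma^{2i}\beta_{i-1}$. The restart term is at least
$$\varepsilon+(1-\varepsilon)\gamma^{2i-1}\beta_{i-1}(1-\delta)\ge\gamma^{2i}\beta_i .$$
This completes the induction.

Finally, $1-\beta_i\le(1-\varepsilon)(1-\beta_{i-1})+\delta$, so $1-\beta_i\le\delta\min\{i,1/\varepsilon\}$. Some hub lies outside $Z_0$, and evaluating $e_i$ there proves the theorem. ∎

#### A.3.2 Proof of Corollary 1

Apply Theorem 1 with $\eta/2$ in place of $\eta$, and set
$$b=\lceil2/\eta\rceil,\qquad\delta=4^{-L^b},\qquad\gamma=1-n^{-C-1},\qquad k=\lfloor n^{\eta/2}\rfloor .$$
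Then $\log n=\Theta(L^{b+2})$, so time polynomial in $n$ is quasi-polynomial in $\nu$.

Since $(b+2)(1-\eta)<b$, we have $\lambda\le\delta^{-1/3}$ for large $\nu$. We also have $\ell=\delta^{-o(1)}$ and $n^{1-\eta}k\le n^{1-\eta/2}$. Moreover, $\gamma^{2i}=1-o(1)$ uniformly over $i\le n^C\ell$.

(a) Use the given $\varepsilon$, rounded down to a positive rational if necessary. In the unsatisfiable case, the error is at least $(1-o(1))(1-O(\delta))=1-o(1)$ for all $i\le n^C$.

(b) Take $\varepsilon=\sqrt\delta$. In the satisfiable case, the approximation achieves error at most $\lambda\sqrt\delta=o(1)$ after $n^C\ell$ sweeps. In the unsatisfiable case, every support of the allowed size leaves error $1-o(1)$.

(c) Take $\varepsilon=n^{-C-1}$. In the satisfiable case, the approximation achieves error at most $1/n$ after $\lceil\lambda\ell\rceil$ sweeps. In the unsatisfiable case, the error is $1-o(1)$, because $\delta\lceil\lambda\ell\rceil=o(1)$.

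In (b) and (c), we decide satisfiability as follows. Run the approximation for its polynomial time bound and read off the support $B$ of its output. Accept if $|B|\le n^{1-\eta/2}$ and $\|\mathcal E_B^{\lceil\kappa_2\ell\rceil}V^*\|_\infty\le1/2$. This test takes time polynomial in $n$, and it is correct by Lemma 1.

Under ETH, take $\delta=4^{-\lceil\sqrt\nu\rceil}$ instead. Then $\log n=\Theta(L^2\sqrt\nu)=o(\nu)$ and $\log\log n=\Theta(L)$. Hence $\delta^{-1/3}\ge n^{c/(\log\log n)^2}$ for some $c>0$, and the same argument applies. ∎

### A.4 Proofs: Approximation Analysis (Theorem 2)

Let $\tau_B$ be the first time $i\ge0$ at which $s_i\in B$. Finite-horizon dynamic programming gives
$$(\mathcal E_B^\ell f)(s)=\min_\pi\ \mathbb E^\pi_s\Big[\sum_{i<\min\{\tau_B,\ell\}}\gamma^i\Delta(s_i,a_i)+\gamma^\ell f(s_\ell)\,\mathbf 1\{\tau_B\ge\ell\}\Big],\tag{5}$$
where $\pi$ ranges over history-dependent policies.

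By feasibility and Lemma 1, there is a set $B^*$ with $|B^*|\le k$ and $\mathcal E^\ell_{B^*}V^*\le\varepsilon$. Adding a state if necessary, we take $B^*$ nonempty.

**Lemma 4.** *For every state $s$, there is $b\in B^*$ such that for all $\theta\in[0,1]$,*
$$\big(\mathcal E^\ell_{\{b\}}(\theta V^*)\big)(s)\le\varepsilon+\theta(1-1/k)V^*(s).\tag{6}$$

*Proof.* Write $\tau=\tau_{B^*}$. Let $\pi$ attain (5) for $B^*$ and $f=V^*$, and let it act optimally from time $\tau$ onwards. Under $\pi$, define
$$G=\mathbb E\sum_{i<\min\{\tau,\ell\}}\gamma^i\Delta(s_i,a_i),\qquad N=\mathbb E\big[\gamma^\ell V^*(s_\ell);\,\tau\ge\ell\big],$$
$$W_b=\mathbb E\big[\gamma^\tau V^*(b);\,\tau<\ell,\ s_\tau=b\big]\qquad(b\in B^*).$$
Then $G+N\le\varepsilon$.

Rewards are nonnegative, so $\gamma^iV^*(s_i)$ is a nonnegative supermartingale. Optional stopping gives
$$\sum_{b\in B^*}W_b\le V^*(s),\qquad \mathbb E\big[\gamma^\ell V^*(s_\ell);\,\tau<\ell,\ s_\tau=b\big]\le W_b .$$

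Choose $b$ to maximize $W_b$, and use $\pi$ in (5) for the set $\{b\}$ and $f=\theta V^*$. The gaps contribute exactly $G$, because $\tau_{\{b\}}\ge\tau$ and $\pi$ is optimal from time $\tau$. The event $\tau_{\{b\}}\ge\ell$ implies that either $\tau\ge\ell$, or $\tau<\ell$ and $s_\tau\ne b$. So the left side of (6) is at most
$$G+\theta\Big(N+\sum_{b'\ne b}W_{b'}\Big)\le\varepsilon+\theta(1-1/k)V^*(s).\qquad∎$$

**Algorithm.** Let $\theta_0=1$ and $\theta_{j+1}=(1-1/k)\theta_j$.

1. Compute $V^*$ and an optimal policy by linear programming.
2. Say that a state $b$ *covers* $s$ if (6) holds for $\theta=\theta_0,\dots,\theta_{J-1}$. Compute this relation for all pairs, using $nJ\ell$ operator applications.
3. Run greedy set cover to obtain a set $B$ covering all states, and return $\mathcal O_B$.

The running time is polynomial in $\ell$ and the input length. By Lemma 4, $B^*$ is a cover. Greedy set cover on $n$ elements is within a factor $1+\ln n$ of optimal (Chvátal, 1979), so $|B|\le k(1+\ln n)$.

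**Error.** The operator $\mathcal E_B$ is monotone. For $f\ge0$, $b\in B$ and a constant $c\ge0$, it satisfies
$$\mathcal E_Bf\le\mathcal E_{\{b\}}f,\qquad \mathcal E_B(f+c)\le\mathcal E_Bf+c .$$
Since $B$ is a cover, it follows that for $j<J$,
$$\mathcal E_B^\ell(\theta_jV^*+j\varepsilon)\le\mathcal E_B^\ell(\theta_jV^*)+j\varepsilon\le\theta_{j+1}V^*+(j+1)\varepsilon .$$
By induction and Lemma 1,
$$\operatorname{err}_{J\ell}(\mathcal O_B)\le\theta_J+J\varepsilon\le e^{-J/k}+J\varepsilon\le(J+1)\varepsilon.\qquad∎$$

### A.5 Proof of Corollary 2

Take the game of Lemma 2 with $t=\lceil22/\eta\rceil$ and $\delta_0=1/t$. Build an MDP in which the agent first chooses $\omega\in\Omega^t$, one bit per step. It then plays the game $t$ times, and the $j$th outcome $o_j$ is added to coordinate $j$ of the current vector. The final state is $S=\omega+(o_1,\dots,o_t)$.

During the games, a state stores the current vector, the index $j$ and a game state. Thus $M^t\le n\le M^{t+21}$, and $n$ is quasi-polynomial in $\nu$. Write $\mathsf H$ for entropy.

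Suppose the instance is satisfiable. Let $\zeta=\omega$ be uniform, and use the policy of Lemma 2(1) in every game. Then $S$ is uniform and $\mathsf H(S\mid\zeta)\le2Lt\log q\le\log M$. Hence
$$\operatorname{Emp}\ge(t-1)\log M\ge(1-\eta)\log n .$$

Suppose the instance is unsatisfiable, and consider any $\zeta$. Condition on $\zeta,\omega,o_1,\dots,o_{j-1}$. Fewer than $M/q^2$ values of $o_j$ have conditional probability above $q^2/M$. By Lemma 2(2), their total mass is at most $\delta_0$. So the conditional entropy of $o_j$ is at least $(1-\delta_0)\log(M/q^2)$. The chain rule gives
$$\mathsf H(S\mid\zeta)\ge\mathsf H(S\mid\zeta,\omega)\ge t(1-\delta_0)\log(M/q^2).$$
Since $\mathsf H(S)\le t\log M$, we conclude that
$$\operatorname{Emp}\le t\delta_0\log M+2t\log q\le2\log M\le\eta\log n.\qquad∎$$
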